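# Quantifying the Overfitting of Evidence Maximization in Gaussian Process Regression with Input-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process regression with the kernel and noise level chosen by maximizing the marginal likelihood (the evidence), when the true noise is Gaussian with an input-dependent variance $\sigma^2(x)$. Grünwald and van Ommen (2017) observed experimentally that Bayesian model selection can then keep overfitting as the sample grows. We determine how large the damage can be, over arbitrary kernels and input distributions. It is governed by one number, $J=\log\mathbb E\sigma^2-\mathbb E\log\sigma^2$. For squared error measured relative to the local noise and truncated at one, the worst-case limiting error is of order $\min(1,J)$. For a low truncation level and smaller $J$, it equals $(2+o(1))J$. Without truncation it is infinite for every $J>0$. The upper bounds come from a finite-sample inequality that bounds the test error of any Gaussian process predictor, however misspecified, by its average log-loss regret, with the optimal leading constant.

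## 1 Introduction

Suppose we wish to estimate a regression function $f$ from a training set $S$ of $m$ i.i.d. pairs $(x_i,y_i)$. A Gaussian process (GP) model $\theta=(k,s^2)$ consists of a kernel and a noise variance. With $K=(k(x_i,x_j))_{ij}$ and $k_x=(k(x,x_i))_i$, it predicts
$$\mu_\theta(x)=k_x^\top(K+s^2I)^{-1}y .$$
The standard way to choose $\theta$ from a family $\Theta$ is evidence maximization, also called empirical Bayes or type-II maximum likelihood (Wahba, 1985; MacKay, 1992; Rasmussen and Williams, 2006):
$$\hat\theta(S)=\arg\min_{\theta\in\Theta}\; y^\top(K+s^2I)^{-1}y+\log\det(K+s^2I).\tag{1}$$
This includes Bayes factor selection among Gaussian linear models and the Bayesian tuning of ridge regression.

What is known about this rule? When the likelihood is correct, Rousseau and Szabó (2017) obtain posterior contraction rates under testing and entropy conditions. Teckentrup (2020) allows arbitrary hyperparameter estimates, provided they stay in a compact set. But the likelihood behind (1) has the same noise variance everywhere, and real data often do not. Grünwald and van Ommen (2017) found that heteroskedastic noise can drive Bayesian linear regression, including empirical Bayes, to ever more complex models, even when a simple model contains $f$. The kernel is used to imitate the varying noise, which improves the evidence and harms the predictions. They demonstrated this by experiment. As far as we know, no bound on the size of the harm has been given.

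The corresponding question in binary classification has been answered. Grünwald and Langford (2007) proved that Bayes and MDL are inconsistent under misspecification. Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) found the worst-case limiting error of MDL and of empirical Bayes. It is *tempered* in the sense of Mallinar et al. (2022): suboptimal, but bounded in terms of the noise.

The obstacle in GP regression is that the evidence measures the *cumulative* log loss of predicting the labels one at a time. Cumulative loss is well understood (Kakade et al., 2005; Seeger et al., 2008), but we use only the last predictor, and the two can rank models differently (Lotfi et al., 2022). Van der Vaart and van Zanten (2011) analyze the last predictor directly when the noise model is correct. Deriving individual risk from cumulative risk was posed as an open problem by Grünwald and Kotłowski (2011).

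This leaves two questions:

- **(a)** How large can the limiting error of (1) be under heteroskedastic noise? Can a slight variation in the noise be catastrophic?
- **(b)** What does the evidence of an arbitrary GP imply about its test error?

We answer them as follows.

- We give matching upper and lower bounds on the worst-case limiting error (Theorems 3.1 and 3.2, Corollary 3.3). They agree up to an absolute constant for every amount of heteroskedasticity, and in the leading constant when it is mild. The upper bound is a finite-sample guarantee and places no condition on the selected kernel.
- We bound the truncated test error of any GP by its average regret, with exponential tails and the optimal leading factor of two (Theorem 4.1, Corollary 4.2). The GP may interpolate the data, and its effective dimension may be as large as $m$.

Section 2 fixes the setting. Section 3 treats question (a) and Section 4 treats question (b). Section 5 outlines the proofs, which appear in full in the appendices.

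## 2 Formal Setup

A *source* $\mathcal D$ generates $X$ from an arbitrary distribution on a measurable space, and
$$Y=f(X)+\sigma(X)\,\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X .$$
We assume only that $\sigma>0$ and that $f^2$, $\sigma^2$ and $\log\sigma^2$ are integrable. Logarithms are natural. The Bayes risk is $L^*=\mathbb E\sigma^2(X)$, and the *heteroskedasticity gap* is
$$J=\log\mathbb E\,\sigma^2(X)-\mathbb E\log\sigma^2(X)\ \ge 0 .$$
It vanishes exactly when $\sigma$ is almost surely constant.

We measure a predictor by its squared error relative to the local noise, truncated at a level $\tau\in(0,\infty]$:
$$L_\tau(\mu)=\mathbb E_X\min\Big\{\tau,\ \frac{(\mu(X)-f(X))^2}{\sigma^2(X)}\Big\}.$$
If $|f|,\sigma\le M$ and predictions are clipped to $[-M,M]$, the ordinary excess squared risk is at most $4M^2L_1(\mu)$.

A *model* is any pair $\theta=(k,s^2)$ with $k$ a measurable positive semidefinite kernel and $s^2>0$. The family $\Theta$ is finite and may depend on $m$. For example, $p$ hyperparameters stored with $b$ bits each give $|\Theta|\le2^{pb}$. We write $\hat\mu=\mu_{\hat\theta(S)}$.

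The quality of a model as a competitor is measured by
$$\rho_m(\theta)=\Big(\frac{L^*}{s^2}-1-\log\frac{L^*}{s^2}\Big)+\inf_{g\in\mathcal H_k}\Big\{\frac{\mathbb E(f-g)^2}{s^2}+\frac{\|g\|_k^2}{m}\Big\}+\frac1m\,\mathbb E\log\det\Big(I+\frac K{s^2}\Big),$$
where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$.

An *instance* is a source together with families $\Theta_m$ such that $\log|\Theta_m|=o(m)$ and $\min_{\theta\in\Theta_m}\rho_m(\theta)\to0$. The second condition says that a good model is available. On $\mathbb R^d$ it holds for every source if $\Theta_m$ pairs one fixed Gaussian or Matérn kernel with noise variances approaching $L^*$. Indeed, $\mathcal H_k$ is then dense in $L^2$, and the expected log determinant is $o(m)$ because the kernel operator has finite trace (Seeger et al., 2008). The other members of $\Theta_m$ are unrestricted.

**Definition 2.1 (Worst-case limiting error).** For $J\ge0$, let
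$$\overline L_\tau(J)=\sup\ \limsup_{m\to\infty}\ \mathbb E_{S\sim\mathcal D^m}\,L_\tau(\hat\mu),$$
where the supremum is over instances with gap $J$.

## 3 Limiting Error of Evidence Maximization

We begin with a guarantee that holds at every sample size.

**Theorem 3.1 (Upper Bound).** *For every $\eta\in(0,1)$ there are $\tau_\eta\in(0,1]$ and $C_\eta<\infty$, depending on nothing else, such that for every source, every finite family $\Theta$ and every $m$,*
$$\mathbb E\,L_{\tau_\eta}(\hat\mu)\le(2+\eta)\Big(J+\min_{\theta\in\Theta}\rho_m(\theta)\Big)+C_\eta\,\frac{\log(2|\Theta|)}{m}.$$

Higher truncation levels are covered by $L_\tau\le(\tau/\tau_\eta)L_{\tau_\eta}$ for $\tau\ge\tau_\eta$.

The lower bound is expressed through the function
$$\psi(v)=\int_0^1\log(1+uv)\,du ,$$
which satisfies $\psi(v)<v/2$ and $\psi(v)<\log(1+v)$ for $v>0$.

**Theorem 3.2 (Lower Bound).** *Fix any distribution of $\sigma(X)$ with gap $J>0$, and any $\beta\in(0,1]$ and $v>0$ with $\beta\psi(v)<J$. There is an instance with this distribution of $\sigma(X)$, with $f=0$ and $|\Theta_m|=2$, such that for every finite $\tau$,*
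$$\mathbb E\,L_\tau(\hat\mu)\longrightarrow\beta\,\mathbb E\min\{\tau,v\xi^2\},\qquad\xi\sim N(0,1).$$

Together the two theorems give the following.

**Corollary 3.3.**

1. *There is an absolute constant $C$ such that $\tfrac12\min(1,J)\le\overline L_1(J)\le C\min(1,J)$ for all $J\ge0$. Moreover $\overline L_1(J)\to1$ as $J\to\infty$.*
2. *For all $\eta\in(0,1)$, $\tau\le\tau_\eta$ and $J\ge0$,*
$$2J-3J^2/\tau\ \le\ \overline L_\tau(J)\ \le\ (2+\eta)J .$$
*In particular, $\overline L_\tau(J)/J\to2$ whenever $\tau\to0$ and $J/\tau\to0$.*
3. *$\overline L_\infty(J)=\infty$ for every $J>0$.*

In truncated error, then, evidence maximization is consistent at $J=0$, is tempered for small $J$, and becomes catastrophic as $J\to\infty$. When $\sigma^2$ is uniformly close to its mean, $2J\approx\operatorname{Var}(\sigma^2)/(\mathbb E\sigma^2)^2$, so the worst-case cost is the squared coefficient of variation of the noise variance. Part 3 shows that truncation is necessary. Mild heteroskedasticity can cause very large errors, although by part 1 only on an $O(J)$ fraction of the inputs.

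## 4 Evidence as a Bound on Individual Risk

Let $\Lambda_\theta(S)$ be twice the log-loss regret of the model against the true conditional distribution:
$$\Lambda_\theta(S)=y^\top(K+s^2I)^{-1}y+\log\det(K+s^2I)-\sum_{i=1}^m\big(\varepsilon_i^2+\log\sigma^2(x_i)\big).$$
The sum does not depend on $\theta$, so rule (1) minimizes $\Lambda_\theta$. Our main inequality says that this quantity controls the test error.

**Theorem 4.1 (Evidence Bound).** *For every $\eta\in(0,1)$ there are $\tau_\eta\in(0,1]$ and $C_\eta<\infty$ such that for every source, every model $\theta$, every $m$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L_{\tau_\eta}(\mu_\theta)\le\frac{(2+\eta)\,\Lambda_\theta(S)+C_\eta\log(2/\delta)}{m}.$$

Let $q_i(\cdot\mid x)$ be the predictive distribution of the model after $i$ observations. By the chain rule, its cumulative risk is
$$R_m=\sum_{i=0}^{m-1}\mathbb E\,\mathrm{KL}\big(N(f(X),\sigma^2(X))\,\big\|\,q_i(\cdot\mid X)\big)=\tfrac12\,\mathbb E\Lambda_\theta .$$
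The error of the mean on the same scale is $(\mu-f)^2/(2\sigma^2)$, the divergence between $N(f,\sigma^2)$ and $N(\mu,\sigma^2)$.

**Corollary 4.2.** *For every $\eta\in(0,1)$ and every source, model and $m$,*
$$\tfrac12\,\mathbb E\,L_{\tau_\eta}(\mu_\theta)\le(2+\eta)\frac{R_m}m+\frac{C_\eta}m .$$
*No such inequality holds with a factor smaller than $2$, at any truncation level.*

This answers the question of Grünwald and Kotłowski for GP posterior means in truncated squared error. Every bound on the cumulative risk becomes a bound of the same order on the final predictor.

**Open Questions.** Outside the regime of Corollary 3.3(2), we determine $\overline L_\tau(J)$ at each fixed finite $\tau$ only up to a constant factor. We do not know the exact curve. Our proof also uses that the noise is conditionally Gaussian.

## 5 Overview of the Upper and Lower Bound Proofs

### 5.1 Upper Bound

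Theorem 3.1 follows from Theorem 4.1 by the competitor comparison that Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) use in classification. The selected model has no larger regret than a good model, and a good model has $\mathbb E\Lambda_\theta/m\le J+o(1)$.

> **Regression vs. classification.** In those papers the generalization bound is the PAC-Bayes inequality, applied to the learned predictor or posterior. Here that gives nothing, since the divergence of a nearly interpolating GP posterior from its prior can far exceed $m$. We apply PAC-Bayes only to a low-dimensional part of the predictor.

*Proof of Theorem 4.1 (sketch).* Rescale the labels so that the true noise has unit variance. There are four steps.

1. Small regret forces the model's covariance matrix on the training set to be near the identity, apart from $O(\Lambda)$ eigenvalues (Lemma A.1).
2. The same then holds on a larger i.i.d. sample (Lemma A.2).
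3. A few very small eigenvalues could still affect every prediction. We rule this out by showing that the covariance contains a nearly unit ridge on all but $O(\Lambda)$ points, however small $s^2$ is (Lemma A.3). Bartlett et al. (2020) find such an implicit ridge for independent sub-Gaussian features. Here it follows from the evidence and i.i.d. sampling alone.
4. The training error of the fit, with this ridge removed, is at most about $2\Lambda$ on the retained points. A transductive PAC-Bayes bound (Catoni, 2007) transfers it to test points with a factor close to one.

### 5.2 Lower Bound

As in the experiments of Grünwald and van Ommen (2017), the bad model uses features whose scale follows that of the noise. It therefore avoids the regret $J$ per point that the good model pays. On a $\beta$ fraction of the inputs, it interpolates the noise with proportionally many Gaussian features. This produces the familiar ridgeless error $v$ there (Hastie et al., 2022), at a regret of $\beta\psi(v)$ per point. The evidence prefers the bad model whenever $\beta\psi(v)<J$.

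## 6 Summary

We determined the worst-case limiting error of evidence maximization under input-dependent Gaussian noise: its order for every gap $J$, and its leading constant for small gaps and truncation levels. The analysis rests on a distribution-free inequality between the evidence of a GP and its test error, whose factor of two is approached by ridgeless regression with Gaussian features. The exact curve for larger gaps remains open.

## A Upper Bounds

Fix a model, $\eta\in(0,\frac14]$ and $t\ge1$. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. Call an event *likely* if it has probability at least $1-Ce^{-t}$. We intersect only a bounded number of likely events.

In Sections A.1–A.4 we divide the labels, $f$ and $\mu=\mu_\theta$ by $\sigma(x)$ and keep the same letters, so that $y=f+\varepsilon$. For a list $U$ of inputs, let $\Sigma_U\succ0$ have entries
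$$\frac{k(x_i,x_j)+s^2\mathbf 1\{i=j\}}{\sigma(x_i)\sigma(x_j)} .$$
We write $|\cdot|$ for the Euclidean norm and $I_G$ for the projection onto the coordinates in $G$.

We use two standard bounds, each valid with probability at least $1-e^{-t}$.

- **(T1)** For a fixed matrix $R$ and a standard Gaussian vector $\varepsilon$, $|R\varepsilon|^2\le2\|R\|_F^2+3t\|R\|_{\rm op}^2$ (Laurent and Massart, 2000, Lemma 1).
- **(T2)** If adapted variables $z_i\in[0,1]$ have conditional means summing to at most a constant $\nu$, then $\sum z_i\le2\nu+t$. This follows from $e^z\le1+2z$ and Markov's inequality.

### A.1 What the Evidence Controls

Let $A=\Sigma_S^{-1}$ and $d=Ay-\varepsilon$, and let $\lambda_j$ be the eigenvalues of $\Sigma_S$. Then $\Lambda=y^\top Ay-\log\det A-|\varepsilon|^2$. Define
$$Z=d^\top\big(\tfrac13I+\tfrac23A\big)^{-1}d,\qquad\Psi=\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j},\qquad F=f^\top(I+\Sigma_S)^{-1}f .$$
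All three are nonnegative.

**Lemma A.1.** *It is likely that $\Psi+F\le\Lambda+4t$ and $Z\le(2+\eta)\Lambda+Ct/\eta$.*

*Proof.* Condition on the inputs. The quantity $\mathbb Ee^{-\Lambda/4}$ is the Hellinger affinity of $N(f,I)$ and $N(0,\Sigma_S)$, which equals $e^{-(\Psi+F)/4}$. Markov's inequality gives the first claim.

In an eigenbasis of $A$, the variable $Z-(2+\eta)\Lambda$ is a sum of independent terms. For an eigenvalue $a$, with coordinates $y=f+\varepsilon$, the term is
$$W=\frac{3(ay-\varepsilon)^2}{1+2a}-(2+\eta)(ay^2-\varepsilon^2-\log a).$$
It suffices to show $\mathbb Ee^{\gamma W}\le1$ for $\gamma=\eta/C$.

*Case $a\le4^8$.* Jensen's inequality for the density $2u$ on $[0,1]$ gives
$$a-1-\log a=(a-1)^2\int_0^1\frac{u\,du}{1+u(a-1)}\ge\frac{3(a-1)^2}{2(1+2a)} .\tag{2}$$
Put $D=a-1-\log a+af^2$. The last bracket in $W$ has mean $D$. Since $ay-\varepsilon=(a-1)\varepsilon+af$, the first term has mean at most $2D$ by (2). Hence $\mathbb EW\le-\eta D$.

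Also $W-\mathbb EW=p(\varepsilon^2-1)+p'\varepsilon$ with $|p|\le6|a-1|$ and $|p'|\le12a|f|$. Thus $|p|\le C$ and, by (2), $p^2+p'^2\le CD$. For $\gamma|p|\le\frac14$, a Gaussian integral gives
$$\log\mathbb Ee^{\gamma W}\le-\gamma\eta D+2\gamma^2(p^2+p'^2).$$
This is nonpositive for $\gamma\le\eta/C$.

*Case $a>4^8$.* From $(ay-\varepsilon)^2\le\frac76a^2y^2+7\varepsilon^2$ we get $W\le-\frac14ay^2+4\varepsilon^2+3\log a$. Therefore
$$\mathbb Ee^{W/8}\le\frac{a^{3/8}}{\sqrt{2\pi}}\int e^{-ay^2/32}dy=4a^{-1/8}\le1 .$$
Jensen's inequality extends this to all $\gamma\le\frac18$. ∎

### A.2 Passing to a Larger Sample

Define
$$\Phi(U)=\|(I-\Sigma_U)(I+\Sigma_U)^{-1}\|_F^2 .$$
An eigenvalue $\lambda$ contributes $c^2$, where $c=(1-\lambda)/(1+\lambda)$. Its contribution to $\Psi$ is $-\log(1-c^2)$, so $\Phi(S)\le\Psi$. The next proof shows that $\Phi$ is self-bounding, up to constants, in the sense of Boucheron et al. (2009).

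**Lemma A.2.** *Let $m\ge32$, and extend $S$ to a list $U$ of at most $\kappa m$ i.i.d. inputs. It is likely that $\Phi(U)\le\kappa^{32}(\Phi(S)+2t)$.*

*Proof.* Take any list $U$ of size $n$. Let $M=(I+\Sigma_U)^{-1}$ have orthonormal eigenvectors $o_j$ and eigenvalues $(1+c_j)/2$. Then
$$\Phi(U)=\sum_jc_j^2=4\operatorname{tr}M^2-4\operatorname{tr}M+n .$$
Deleting point $i$ replaces $M$ by $M-Me_ie_i^\top M/M_{ii}$, with its zero row and column removed. Let $\nu_i$ be the probability measure giving mass $(1+c_j)o_j(i)^2/(2M_{ii})$ to $c_j$. Then
$$D_i:=\Phi(U)-\Phi(U\setminus i)=8\frac{(M^3)_{ii}}{M_{ii}}-4\frac{(M^2)_{ii}^2}{M_{ii}^2}-4\frac{(M^2)_{ii}}{M_{ii}}+1=2\,\mathbb E_{\nu_i}c^2-(\mathbb E_{\nu_i}c)^2 .$$
In particular $0\le D_i\le2$.

Put $w_i=\sum_jc_j^2o_j(i)^2$. If $w_i\le\frac14$, then $M_{ii}\ge(1-\sqrt{w_i})/2\ge\frac14$, so $\mathbb E_{\nu_i}c^2\le4w_i$. If $w_i>\frac14$, the same bound is trivial. Hence $\sum_iD_i\le8\Phi(U)$.

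For a uniformly random $i$ and $0\le\gamma\le\frac12$, the bound $e^{\gamma D_i}\le1+2\gamma D_i$ now gives
$$\mathbb E\,e^{-\gamma\Phi(U\setminus i)}\le e^{-\gamma(1-16/n)\Phi(U)} .$$
By exchangeability we may generate $S$ from $U$ by successive uniform deletions. Since $\prod_{m<n\le\kappa m}(1-16/n)\ge\kappa^{-32}$, iterating yields
$$\mathbb E\big[e^{-\Phi(S)/2}\mid U\big]\le e^{-\kappa^{-32}\Phi(U)/2}.$$
Apply Markov's inequality. ∎

### A.3 An Implicit Ridge on Most Points

The next proof uses a barrier argument, in the manner of Batson et al. (2012) and Cohen et al. (2016).

**Lemma A.3.** *Let $b=1+\lceil2e^4/\eta\rceil$. Extend a list $T$ of $N$ i.i.d. inputs to a list $U$ of $2bN$ i.i.d. inputs. Let $r_U$ be the number of eigenvalues of $\Sigma_U$ below $1-\eta$. It is likely that some $G\subseteq T$ satisfies*
$$|T\setminus G|\le16(r_U+t),\qquad\Sigma_T\succeq(1-2\eta)I_G .$$

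*Proof.* By exchangeability, we may fix $U$ and generate $T$ as follows. Order $U$ uniformly at random, cut its second half into $N$ blocks of size $b$, and let $T$ consist of the first point of each block. Call the points outside $T$ *auxiliary*.

Let the columns of $O$ be orthonormal eigenvectors for the $r_U$ small eigenvalues, and let $\ell_i\in\mathbb R^{r_U}$ be its rows. We will find $G$ of the stated size with
$$\sum_{i\in G}\ell_i\ell_i^\top\preceq\eta\sum_{i\notin T}\ell_i\ell_i^\top .\tag{3}$$
This suffices. Indeed $\Sigma_U\succeq(1-\eta)(I-OO^\top)$, and for $c$ supported on $T$, (3) gives
$$c^\top(I-OO^\top)c=\min_w|c-Ow|^2\ge\min_w\Big\{|I_G(c-Ow)|^2+\frac{|I_GOw|^2}{\eta}\Big\}\ge\frac{|I_Gc|^2}{1+\eta}.$$
It is also enough to prove (3) with $\eta\zeta I$ added on the right, with the same probability for every $\zeta>0$. These events decrease as $\zeta\downarrow0$, and there are finitely many sets $G$.

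*Construction.* Let $H_0=\zeta I+\sum\ell_i\ell_i^\top$, summed over the first half of $U$, and let $R_0=\eta H_0$. For block $n$, let $i_n$ be its first point and let $\Gamma_n=\sum\ell_i\ell_i^\top$, summed over its auxiliary points. For $i$ in the block put
$$z_i=\min\{1,\,2\ell_i^\top R_{n-1}^{-1}\ell_i\},$$
and let $\bar z_n$ be the average of $z_i$ over the block's auxiliary points. Place $i_n$ in $G$ if $z_{i_n}<1$, and update
$$H_n=H_{n-1}+\Gamma_n,\qquad R_n=R_{n-1}+\eta\Gamma_n-\mathbf 1\{i_n\in G\}\,\ell_{i_n}\ell_{i_n}^\top .$$
By induction, $0\prec R_n\preceq\eta H_n$. Positivity of $R_N$ is the required form of (3). It remains to bound $|T\setminus G|\le\sum_nz_{i_n}$.

*A determinant comparison.* Put
$$u_n=\log\frac{\det(R_{n-1}+\eta\Gamma_n)}{\det R_{n-1}},\qquad h_n=\log\frac{\det H_n}{\det H_{n-1}} .$$
Since $\log(1-x)\ge-2x$ on $[0,\frac12]$, we have $\log(\det R_n/\det R_{n-1})\ge u_n-z_{i_n}$. Summing, and using $R_0=\eta H_0$ and $R_N\preceq\eta H_N$, gives $\sum(u_n-h_n)\le\sum z_{i_n}$.

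Next, $u_n\ge h_n$ because $R_{n-1}\preceq\eta H_{n-1}$. Also, by $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, concavity, and the choice of $b$,
$$u_n\ge\log\big(1+\eta(b-1)\bar z_n/2\big)\ge4\bar z_n .$$
Hence $u_n-h_n\ge\min(u_n,4)-\min(h_n,4)\ge4\bar z_n-\min(h_n,4)$, and
$$4\sum_n\bar z_n\le\sum_nz_{i_n}+\sum_n\min(h_n,4).\tag{4}$$

*Two tail bounds.* For $z,z'\in[0,1]$ we have $e^{z/4-z'/2}+e^{z'/4-z/2}\le2$, since the left side is convex and the bound holds at the four corners. Given all earlier points and the unordered content of block $n$, the order within the block is uniform. By Jensen's inequality, the conditional mean of $e^{z_{i_n}/4-\bar z_n/2}$ is therefore at most $1$. So it is likely that
$$\sum_nz_{i_n}\le2\sum_n\bar z_n+4t.\tag{5}$$

Now number the auxiliary points in order, and let
$$\omega_j=\ell_j^\top\Big(\zeta I+\sum_{i\le j}\ell_i\ell_i^\top\Big)^{-1}\ell_j\in[0,1).$$
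Then $h_n$ is the sum of $-\log(1-\omega_j)$ over the auxiliary points of block $n$. Since $\min\{4,-\log(1-\omega)\}\le8\omega$, we get $\sum_n\min(h_n,4)\le8\sum_{j>bN}\omega_j$.

Condition on the set of auxiliary points and reveal them from last to first. The conditional mean of $\omega_j$ is at most $r_U/j$, and fewer than $bN$ indices exceed $bN$. By (T2), it is likely that $\sum_{j>bN}\omega_j\le2r_U+t$. With (4) and (5), this gives $\sum z_{i_n}\le16r_U+16t$. ∎

### A.4 Proof of Theorem 4.1

Let $q=\lceil1/\eta\rceil$. We may assume $m\ge\max(32,q)$. Otherwise the claim follows, with a large $C_\eta$, from $L_\tau\le1$ and the likely bound $\Lambda\ge-4t$ of Lemma A.1. Put
$$B=Z+\Psi+F+t .$$

**Step 1: a test sample.** Let $m'=\lfloor m/q\rfloor$. Draw a list $T$ of $m+m'$ i.i.d. inputs with their noise variables, and fix $m'$ disjoint blocks of $q+1$ indices. Choose one index uniformly and independently from each block to form $S'$, and let $S=T\setminus S'$. Then $S$ and $S'$ are independent i.i.d. samples of sizes $m$ and $m'$.

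From now on $\Sigma=\Sigma_T$, and $f,\varepsilon$ are vectors on $T$. Vectors on $S$ or $S'$ are extended by zero, so $\varepsilon=\varepsilon_S+\varepsilon_{S'}$.

Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $\Sigma$ onto $(0,1-\eta)$, $[1-\eta,1+\eta]$ and $(1+\eta,\infty)$. Put
$$\Delta=(\Sigma-I)\Pi_0,\qquad r=\operatorname{rank}(\Pi_-+\Pi_+).$$
Let $G$ be a largest subset of $T$ with $\Sigma\succeq(1-2\eta)I_G$, with ties broken by index. None of these objects depends on the split or the noise.

We have $\|\Delta\|_F^2\le9\Phi(T)$ and $r\le9\Phi(T)/\eta^2$. Similarly, $r_U\le9\Phi(U)/\eta^2$ in Lemma A.3. Apply Lemma A.2 to $T$ with $\kappa=2$ and to $U$ with $\kappa=4b$. Together with Lemma A.3, it is likely that
$$\|\Delta\|_F^2\le CB,\qquad r\le CB/\eta^2,\qquad|T\setminus G|\le C_\eta B.\tag{6}$$

**Step 2: the training error.** Let $\alpha=Ay=\varepsilon_S+d$ and $g=(\Sigma-I)\alpha$. Then
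$$g=\mu\ \text{ on }S',\qquad g-f=-d\ \text{ on }S .$$
For a projection $P$, a matrix $M\succ0$ and $c>0$, the relations $cP\preceq M^{-1}$ and $cPMP\preceq I$ are equivalent, since both say $c\|M^{1/2}P\|_{\rm op}^2\le1$. Take $P=I_{G\cap S}$ and $c=1-2\eta$. The first relation holds for $M=A$ by the choice of $G$, and trivially for $M=I$. The second is preserved under averaging, so both hold for $M=\frac13I+\frac23A$. Hence
$$|I_Gd|^2\le Z/(1-2\eta).\tag{7}$$

Let $P_1$ project onto the eigenvectors of $\Sigma_S$ with eigenvalue at least $1$, and let $P_0$ project onto the others. The weight of an eigenvalue $\lambda$ in $Z$ is $3\lambda/(\lambda+2)\ge\min(1,\lambda)$. Therefore
$$|P_1d|^2+|\Sigma^{1/2}P_0d|^2\le Z,\qquad d^\top\min(\Sigma,I)\,d\le2Z.\tag{8}$$
Here the minimum is taken eigenvalue by eigenvalue. The second bound follows from the first because $\min(\Sigma,I)$ is dominated by both $I$ and $\Sigma$.

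**Step 3: a low-dimensional description.** Put $g_\pm=(\Sigma-I)\Pi_\pm\alpha$ and
$$u:=\Delta\varepsilon-f+g_++g_-=g-f+\Delta\varepsilon_{S'}-\Delta d.\tag{9}$$
The last two terms are small. By (8), $|\Delta d|^2\le4\eta^2Z$. By (T2) over the split, it is likely that $\sum_{j\in S'}(\Delta^2)_{jj}\le2\eta\|\Delta\|_F^2+t$. Then (T1) and (6) give $|\Delta\varepsilon_{S'}|^2\le C(\eta B+t)$. Combining these with (7),
$$|I_{G\cap S}\,u|\le\sqrt Z+C\sqrt{\eta B+t}.\tag{10}$$

Define a matrix $V=[V_+,V_-]$ with rows indexed by $G$ and at most $r$ columns. The columns of $V_+$ are the restrictions to $G$ of $\sqrt\lambda\,o$, for the orthonormal eigenpairs $(\lambda,o)$ of $\Sigma$ with $\lambda>1+\eta$. The columns of $V_-$ are an orthonormal basis for the restrictions to $G$ of the vectors in the range of $\Pi_-$. On $G$ we can write $g_++g_-=Vw_0$ with
$$|w_0|^2\le|\Pi_+\Sigma^{1/2}\alpha|^2+|I_Gg_-|^2 .$$

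To bound the first term, write
$$\alpha=P_1Af_S+P_0d+(P_1A+P_0)\varepsilon_S .$$
We have $|\Sigma^{1/2}P_1Af_S|^2=f_S^\top P_1Af_S\le2F$, and (8) handles $P_0d$. The matrix $\Pi_+\Sigma^{1/2}(P_1A+P_0)$ has rank at most $r$ and norm at most $1$, so (T1) handles the noise.

To bound the second term, write
$$g_-=(\Sigma-I)\Pi_-\varepsilon_S+(\Sigma\Pi_-+\Pi_0+\Pi_+)d-d .$$
The first matrix again has rank at most $r$ and norm at most $1$. The middle vector has squared norm at most $4Z$ by (8), and (7) bounds the last one on $G$. So it is likely that
$$|w_0|^2\le C(B+r)\le C_\eta B .$$Let $V_S$ consist of the rows of $V$ in $G\cap S$. The matrix $V_SV_S^\top$ has rank at most $r$ and is dominated by $\Sigma_{G\cap S}+I$. Eigenvalue interlacing and $2+\lambda\le8\cdot\frac{(1+\lambda)^2}{4\lambda}$ give
$$\log\det(I+V_S^\top V_S)\le\Psi+r\log8 .$$
Hence the distribution $Q=N\big(w_0,\ \eta^3(I+V_S^\top V_S)^{-1}\big)$ satisfies
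$$\mathrm{KL}(Q\,\|\,N(0,I))\le\tfrac12\big(|w_0|^2+r\log(8/\eta^3)+\Psi\big)\le C_\eta B.\tag{11}$$

**Step 4: PAC-Bayes.** For $\tau\in(0,1]$ let $\phi_\tau(z)=\min(\tau,z^2)$. On $G$, define $u_w=\Delta\varepsilon-f+Vw$. This family does not depend on the split, and $u_{w_0}=u$ on $G$.

Put $\gamma=\eta(1-2\eta)$ and $\gamma'=\eta/q$, so that $\gamma+\gamma'\le\eta-\eta^2\le\log(1+\eta)$. For $l_0,\dots,l_q\in[0,1]$ and a uniform index $i$,
$$\mathbb E\exp\Big(\gamma l_i-\gamma'\sum_{j\ne i}l_j\Big)\le e^{-\gamma'\sum_jl_j}\Big(1+\frac{\eta}{q+1}\sum_jl_j\Big)\le1 .$$
Condition on the inputs and noise of $T$. Apply this inequality in each block, with $l_i=\phi_\tau(u_w(i))/\tau$ for $i\in G$ and $l_i=0$ otherwise, and integrate over $w\sim N(0,I)$. By Markov's inequality and the Donsker–Varadhan formula, it is likely that every distribution $Q$ satisfies
$$(1-2\eta)\,q\,\mathbb E_Q\sum_{G\cap S'}\phi_\tau(u_w(i))\le\mathbb E_Q\sum_{G\cap S}u_w(i)^2+\frac{q\tau}\eta\big(\mathrm{KL}(Q\|N(0,I))+t\big).\tag{12}$$

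Take $Q$ from Step 3. The first term on the right is at most $|I_{G\cap S}u|^2+\eta^3r$, and $\eta^3r\le C\eta B$. By (11) and (6), we can fix $\tau$, depending only on $\eta$, so that the last term of (12) and $q\tau|T\setminus G|$ are both at most $\eta B$.

For the left side we use
$$\phi_\tau(z+z')+\phi_\tau(z-z')\ge2\phi_{\tau/2}(z).\tag{13}$$
Indeed, the sum is $2z^2+2z'^2$ if neither term is truncated, and at least $\tau$ otherwise. Since $Q$ is symmetric about $w_0$, (10), (12) and (13) give
$$\Big(q\sum_{G\cap S'}\phi_{\tau/2}(u_i)\Big)^{1/2}\le\sqrt Z+C\sqrt{\eta B+t}.\tag{14}$$

**Step 5: the test error.** The function $\sqrt{\phi_{\tau/2}}$ is 1-Lipschitz, and $q|\Delta d|^2\le8\eta Z$. By (9), inequality (14) therefore remains true, with a larger $C$, when $u$ is replaced by $\mu-f+\Delta\varepsilon_{S'}$.

Negating $\varepsilon_{S'}$ preserves the joint law and does not change $\mu$, $G$, $Z$ or $B$. So the same bound is likely for $\mu-f-\Delta\varepsilon_{S'}$. Square the two bounds, average them using (13), and add the points of $S'\setminus G$. This gives
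$$q\sum_{i\in S'}\phi_{\tau/4}\big(\mu(x_i)-f(x_i)\big)\le Z+C\sqrt\eta\,B+C_\eta t .$$

Given $S$, the summands are i.i.d. in $[0,1]$ with mean $L=L_{\tau/4}(\mu)$. Since $e^{-\eta z}\le1-\eta(1-\eta)z$ on $[0,1]$, it is likely that their sum is at least $(1-\eta)m'L-t/\eta$. As $qm'\ge m-q$, we obtain
$$mL\le Z+C\sqrt\eta\,B+C_\eta t\le(2+C\sqrt\eta)(\Lambda+4t)+C_\eta t .$$
The last step uses Lemma A.1, which also gives $\Lambda+4t\ge0$.

The constant multiplying $\sqrt\eta$ is absolute, so $C\sqrt\eta$ can be made smaller than any prescribed number. Taking $t=\log(C/\delta)$ proves the theorem. ∎

### A.5 Proofs of Theorem 3.1 and the Inequality in Corollary 4.2

Fix $\theta\in\Theta$ with $\mathbb E\Lambda_\theta<\infty$. Apply Theorem 4.1 to every member of $\Theta$, and use $\Lambda_{\hat\theta}\le\Lambda_\theta$. With probability at least $1-\delta$,
$$mL_{\tau_\eta}(\hat\mu)-(2+\eta)\Lambda_\theta\le C_\eta\log(2|\Theta|/\delta).$$
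Integrating the tail gives
$$m\,\mathbb EL_{\tau_\eta}(\hat\mu)\le(2+\eta)\,\mathbb E\Lambda_\theta+C_\eta\log(2|\Theta|).$$
For $|\Theta|=1$ this is the inequality of Corollary 4.2.

It remains to show $\mathbb E\Lambda_\theta/m\le J+\rho_m(\theta)$, which is the regret calculation of Kakade et al. (2005). In the original units, the ridge regression identity says that for every $g\in\mathcal H_k$,
$$y^\top(K+s^2I)^{-1}y\le\frac1{s^2}\sum_i(y_i-g(x_i))^2+\|g\|_k^2 .$$
Taking expectations,
$$\frac{\mathbb E\Lambda_\theta}m\le\frac{L^*+\mathbb E(f-g)^2}{s^2}+\frac{\|g\|_k^2}m+\log s^2+\frac{\mathbb E\log\det(I+K/s^2)}m-1-\mathbb E\log\sigma^2 .$$
Add and subtract $\log L^*$, and take the infimum over $g$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 3.2

Let $X=(\sigma,u,z)$ have independent components, where $\sigma$ has the given distribution, $u$ is uniform on $[0,1]$, and $z$ is a sequence of independent standard normals. Let $Y=\sigma\varepsilon$.

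The good model is $\theta_0=(0,L^*)$. It has $\rho_m(\theta_0)=0$, and the law of large numbers gives $\Lambda_{\theta_0}/m\to J$.

For the bad model $\theta_1$, put $p=\lceil\beta m(1+v)/v\rceil$ and
$$k(x,x')=\sigma\sigma'\Big(\frac{1+v}p\sum_{j\le p}z_jz'_j\;\mathbf 1\{u,u'\le\beta\}+\mathbf 1\{u=u'>\beta\}\Big).$$
Let $n$ be the number of training points with $u\le\beta$. Then $n/m\to\beta$ and $n/p\to v/(1+v)<1$ in probability.

When $n\le p$, the matrix $K$ is almost surely invertible. We can therefore choose $s_m^2>0$ so small that $\Lambda_{\theta_1}$ and $\mu_{\theta_1}(X)/\sigma(X)$ differ from their values at $s=0$ by amounts tending to zero in probability. We compute at $s=0$.

Points with $u>\beta$ contribute nothing to $\Lambda_{\theta_1}$, and the prediction at a new such point is zero. Let $W$ be the $n\times p$ matrix of the features $z_1,\dots,z_p$ at the other training points, and let $\varepsilon$ be their noise vector. We use two facts about Wishart matrices (Muirhead, 1982, Section 3.2):

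- $|\varepsilon|^2/\varepsilon^\top(WW^\top)^{-1}\varepsilon$ has the $\chi^2_{p-n+1}$ distribution.
- $\det WW^\top$ is distributed as a product of independent $\chi^2_p,\dots,\chi^2_{p-n+1}$ variables.

All these degrees of freedom are of order $m$, so the variables are uniformly within a factor $1+o(1)$ of their means, with probability tending to one. Hence, in probability,
$$\varepsilon^\top(WW^\top)^{-1}\varepsilon\to v,\qquad\frac1n\log\det\Big(\frac{1+v}pWW^\top\Big)\to\int_0^1\log(1+v-vw)\,dw=\psi(v).$$
It follows that
$$\frac{\Lambda_{\theta_1}}m=\frac1m\Big[\frac p{1+v}\,\varepsilon^\top(WW^\top)^{-1}\varepsilon-|\varepsilon|^2+\log\det\Big(\frac{1+v}pWW^\top\Big)\Big]\to\beta\psi(v)<J .$$
So $\theta_1$ is selected with probability tending to one.

At a test point with $u\le\beta$,
$$\mu_{\theta_1}(x)/\sigma=z_{1:p}^\top W^\top(WW^\top)^{-1}\varepsilon .$$
Given $S$, this is a centered Gaussian with variance $\varepsilon^\top(WW^\top)^{-1}\varepsilon\to v$. Bounded convergence completes the proof. ∎

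### B.2 Proof of Corollary 3.3

The upper bounds in parts 1 and 2 follow from Theorem 3.1. For part 1, use $L_1\le\min\{1,L_{\tau_\eta}/\tau_\eta\}$ with $\eta=\frac12$.

Every $J>0$ is the gap of some distribution, for example $\log\sigma^2\sim N(0,2J)$. Since $\psi(2J)<J$, Theorem 3.2 with $\beta=1$ and $v=2J$ gives
$$\overline L_\tau(J)\ge\mathbb E\min\{\tau,2J\xi^2\}.$$
For $\tau=1$, this is at least $\min(1,J)\,\mathbb E\min(1,\xi^2)\ge\frac12\min(1,J)$, and it tends to $1$ as $J\to\infty$. For general $\tau$, the inequality $\min(\tau,x)\ge x-x^2/(4\tau)$ and $\mathbb E\xi^4=3$ give the bound $2J-3J^2/\tau$.

For part 3, take $v$ large and $\beta=J/(2\psi(v))\le1$. Since $L_\infty\ge L_\tau$ for every $\tau$, Theorem 3.2 gives
$$\overline L_\infty(J)\ge\beta v\ge\frac{Jv}{2\log(1+v)} ,$$
which is unbounded in $v$. ∎

### B.3 Optimality of the Factor in Corollary 4.2

Use the model $\theta_1$ of Section B.1 with $\sigma\equiv1$ and $\beta=1$. At $s=0$, the same Wishart facts give $\mathbb E\,\varepsilon^\top(WW^\top)^{-1}\varepsilon=m/(p-m-1)$. Together with $\mathbb E\log\chi_j^2\le\log j$, this yields $\limsup\mathbb E\Lambda_{\theta_1}/m\le\psi(v)$.

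The same holds for small enough $s_m>0$. The quadratic term only decreases with $s$, and the expected log determinant converges monotonically as $s\downarrow0$. Thus $\limsup R_m/m\le v/4$, while
$$\lim_{m\to\infty}\tfrac12\,\mathbb EL_\tau(\mu_{\theta_1})=\tfrac12\,\mathbb E\min\{\tau,v\xi^2\}\ge\frac v2-\frac{3v^2}{8\tau}.$$
Letting $v\to0$ shows that the factor must be at least $2$. ∎
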